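# Sublinear-Time Strategies in Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computational strategy, in the sense of Dima and Jamroga, is a Turing machine that maps a history of observations to an action. For one agent in one finite model with an LTL objective, linear time always suffices, and model checking is decidable for all bounds from linear upwards. We ask what happens below linear time, when the machine has random access to a history of length $t$ but cannot read all of it. We show that every rational $\alpha\in(0,1]$ occurs: some finite model can be won in time $O(t^\alpha)$ but not in time $o(t^\alpha)$. In another finite model, the optimal exponent is transcendental. Finally, we prove that model checking for the bound $O(t^\alpha)$ is $\Sigma^0_2$-complete for every rational $\alpha\in(0,1)$. Thus, among rational powers of $t$, linear time is the exact threshold of decidability. The results are unconditional. They concern deterministic strategies of a single agent with a safety objective, in imperfect-information models that do not show the agent its own past actions.

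## 1 Introduction

An agent's ability to achieve a goal depends on how much work it can do before each decision. Dima and Jamroga [10] formalize this by treating a strategy as a time-bounded Turing machine whose input is the history of observations. They separate polynomial from exponential ability on an infinite family of models, assuming $\mathbf P\ne\mathbf{NP}$. They also prove that model checking is undecidable for infinite families, and for coalitions of two agents.

The case of one agent in one finite model looks settled. If the agent can win, it can win by running a finite automaton over the history. Hence all bounds from linear time upwards give the same abilities, and model checking is decidable for them [10, Section 5.4].

Linear time, however, means rereading the whole log before every action. Can the agent get by with less? Suppose that an opponent announces $n$ bits, and the agent must then hand in a sequence of bits with the same parity. Meanwhile, new bits keep arriving. Until the agent has finished, the opponent may interrupt and demand the parity of the new bits at once. An agent that reads $q$ bits per round needs $n/q$ rounds to finish, so it must be ready to read $n/q$ new bits in one round. The right budget is therefore about $\sqrt n$.

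In this paper, we ask which budgets a finite model can require, and whether the required budget can be determined. Machines have random access to the history, whose length is $t$. For one agent, one finite model and a safety objective, we prove the following.

- For each rational $\alpha\in(0,1]$, there is a model that requires time $\Theta(t^\alpha)$ (Theorem 4.1).
- There is a model whose optimal exponent is transcendental (Theorem 4.2).
- For each rational $\alpha\in(0,1)$, deciding whether time $O(t^\alpha)$ suffices is $\Sigma^0_2$-complete. It is also undecidable whether the optimal exponent is at most $\alpha$ (Theorem 5.1).

The lower bounds count only the observations that are read. They use the fact that, as permitted in [10], the history need not record the agent's own actions.

A finite model cannot measure time. The idea behind the proofs is that it can still force the agent to *spend* time. With nested loops, it can make one waiting time at least a product of earlier ones, up to powers of the budget. This gives arithmetic on the exponents of waiting times. We then force the agent to encode a computation in the digits of one exponent.

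**Related work.** Finite memory suffices for a single agent with imperfect information and an $\omega$-regular objective [8]. The known hardness results for executing strategies in a fixed game use two cooperating agents. For instance, Berwanger and van den Bogaard [6] give a game in which all winning strategies are PSPACE-hard. The undecidability proof in [11] also needs two agents.

Closest to our question is the query complexity of regular languages. Aaronson, Grier and Schaeffer [1] show that its deterministic version is constant or linear. Amarilli, Labbe and Paperman [2] give an effective trichotomy for membership under a regular promise. Those problems have a single output. Our results show that no such classification extends to strategies. Two other finite-state settings are also tame: growth exponents of max-plus automata are rational and computable [9], and the distributed complexity of locally checkable problems on paths is decidable [4]. Peng [14] obtains all rational exponents, up to polylogarithmic factors, for the randomized probe complexity of locally checkable problems. There the inputs are bounded-degree graphs or trees, whereas ours are words.

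We borrow several standard ideas. These are sensitivity arguments [7], checking a computation with two heads [15], and reading the digits of a real number by affine maps [13]. The agent's tolerance for small errors, which turns non-halting into winning, is reminiscent of perturbed machines [3].

## 2 Preliminaries

**Models of interaction.** A *model* is a finite imperfect-information concurrent game structure, as in [10]. It has an initial state, a deterministic transition function on joint actions, and a valuation of atomic propositions. Each agent has a repertoire of actions and an equivalence relation on states, whose classes are its *observations*. We consider one agent $a$ and one unrestricted opponent.

**Strategies and objectives.** In round $t=1,2,\dots$, a strategy of $a$ maps the $t$ observations made so far to an available action. Our objective is the safety formula $\mathrm G\,\mathsf{ok}$. A strategy is *winning* if $\mathsf{ok}$ holds throughout every play consistent with it.

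**Computational strategies.** A computational strategy is a total deterministic multi-tape Turing machine, started afresh in each round. We use the standard input convention for sublinear time, which also underlies the class DLOGTIME [5] that appears in [10]. The machine accesses its input through a binary address tape, which is not erased by an access. Addresses beyond the input return a blank, and observations have codes of equal length. So the machine can find $t$ in polylogarithmic time, and can scan $L$ consecutive observations in time $O(L+\log t)$.

We write $M\models_{\mathcal C}\mathrm G\,\mathsf{ok}$ if $a$ has a winning computational strategy in $M$ whose running time, as a function of $t$, is bounded by a member of $\mathcal C$. For a single model, the uniform and adaptive abilities of [10] both reduce to this notion. The *exponent* of $M$ is
$$\mathrm{ex}(M)=\inf\{\beta>0 \mid M\models_{O(t^\beta)}\mathrm G\,\mathsf{ok}\}.$$

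## 3 Games with Hidden Registers

All our models are assembled from the same parts. We describe them here, together with the tools for upper and lower bounds.

### 3.1 Stages, Phases and Programs

A game has *stages* $0,1,\dots,m+1$, and begins in stage 0. In round $t$, the opponent chooses two bits $x_t,z_t$ and decides whether to advance to the next stage, if there is one. The agent acts simultaneously. It then observes $x_t$, $z_t$ and the stage of round $t+1$, and nothing else.

The model stores finitely many hidden bits, called *registers*. Register $X_i$ is the parity of the bits $x_t$ of stage $i$. Further registers, initially 0, will be introduced when needed.

**Definition 3.1 (Phase).** A *phase with operands* $(r_1,\dots,r_c)$, where the $r_j$ are registers, is an interval $I$ of rounds that the agent cuts into nested blocks. Blocks of depth 0 are single rounds. A block of depth $j$ is a union of consecutive blocks of depth $j-1$, and $I$ is the only block of depth $c$. Each block of depth less than $c$ has a *colour* and a *payment*, both bits. There are two rules.

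1. Consecutive blocks of the same depth have different colours.
2. For $1\le j\le c$, the payments of the depth-$(j-1)$ blocks inside any depth-$j$ block sum, modulo 2, to the value of $r_j$ at the start of $I$.

In each round, the agent's action displays the name of the phase, flags saying whether the round is its first or its last, and the colours and payments of the blocks containing the round. A phase without operands is an arbitrary interval, displayed by its name and flags.

A phase may *write* some registers. At its end, these are set to the parity of the bits $x_t$, $t\in I$.

In operand lists, $r^c$ stands for $c$ copies of $r$.

A *program* is a finite directed graph with a start vertex, whose edges are phases with distinct names. The agent runs it by performing the phases along a path, one directly after another. At designated vertices it may complete the program with a *closing round*, in which it must correctly display specified sums of registers.

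**Definition 3.2 (Tasks).** The agent idles in stage 0. Each stage $i\in\{1,\dots,m\}$ has a *task*. In a *$c$-stage*, the task is one phase with operands $(X_{i-1}^c)$, starting in the first round of the stage. In a *program stage*, the task is to complete a given program.

If the opponent ends a stage before its task is completed, the task is dropped, and unfinished blocks are not checked. Once the agent completes a task, it must play $\mathit{done}$ forever. If it reaches stage $m+1$ without having completed a task, it must display $X_m$ in the first round of that stage, and play $\mathit{done}$ thereafter. The action $\mathit{done}$ is illegal at all other times.

A finite deterministic monitor can check these rules. It stores the registers, the position in the program, the previous action, and the running sums for the current phase. Its product with the latest observation is a finite model, in which $\mathsf{ok}$ holds until a rule is broken. All actions are always available to the agent.

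### 3.2 Paying in Chunks

Let $n$ be the length of stage 0. Our winning strategies choose a *chunk size* $q$ depending on $n$. A register that is the parity of at most $pq$ input bits can be *paid in $p$ chunks*. To do so, split those bits into $p$ groups of size at most $q$, possibly empty, and use the parities of the groups as payments.

If the operands of a phase are paid in $p_1,\dots,p_c$ chunks, the phase takes exactly $p_1\cdots p_c$ rounds. In particular, the task of a $c$-stage following a stage of length $L$ takes $\lceil L/q\rceil^c$ rounds. Either the stage is shorter than this, or the agent completes the task and wins.

The resulting schedule depends only on the stage lengths. In each round, the machine finds the stage boundaries by binary search, recomputes the schedule, and reads a bounded number of chunks. If the schedule is computable in polylogarithmic time and each chunk is an interval, this takes time $O(q)+\mathrm{polylog}(t)$. For $q=O(n^\beta)$ with rational $\beta>0$, that is $O(t^\beta)$. A clock enforces the same bound on inputs that are not histories.

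### 3.3 Lower Bounds

Fix a winning strategy and lengths $n_0,\dots,n_m$ for the stages $0,\dots,m$. An *input* is a choice of all bits $x_t,z_t$ in these stages, and each of these bits is a *cell*. Let $Q\ge1$ bound the number of cells read in any one round, up to and including the first round of stage $m+1$. The action in round $t$ depends only on cells of earlier rounds. Since the strategy is winning, its actions are legal on every input.

A *cube* is a set of inputs obtained by fixing some cells. A cell is *sensitive* for a register at an input of the cube if it is not fixed and flipping it changes the register. We shrink cubes in two ways.

- To *freeze* a round at an input, we fix the cells read in that round on that input. The action in the round becomes constant on the cube.
- Suppose that, on all inputs of a cube, some phase of a program starts in round $s$ and is later finished. To *pin* it, we choose an input on which it ends earliest, and freeze its last round there. On the new cube, that round is always flagged as last, and no earlier round from $s$ on is. So the phase has a constant name and occupies a constant interval.

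Each operation fixes at most $Q$ cells, all earlier than the frozen round.

**Lemma 3.3 (Product lemma).** *Suppose that, on all inputs of a cube, the same phase with operands $(r_1,\dots,r_c)$ occupies the same interval $I$. Suppose that, for $j<c$, operand $r_j$ has at least $L_j$ sensitive cells at every input of the cube, and that $r_c$ has at least $L_c$ sensitive cells at some input of the cube. Then*
$$|I|\ \ge\ \prod_{j=1}^c\max\{1,\ L_j/(5Q)\}.$$

*Proof.* Let $\lambda_j$ be the least length of a depth-$j$ block over all inputs of the cube. Thus $\lambda_0=1$ and $\lambda_c=|I|$. Take a depth-$j$ block $B=[s,s']$ on an input $\xi$, where $j\ge1$, and put $\lambda=\lambda_{j-1}\le|B|$.

Call *samples* the rounds $s,s+\lambda,s+2\lambda,\dots$ that lie in $B$, together with those of $s-1$, $s'$, $s'+1$ that lie in $I$. There are at most $5|B|/\lambda$ samples, and any $\lambda$ consecutive rounds of $B$ contain one.

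Let $\xi'$ in the cube differ from $\xi$ in one cell that no sample reads on $\xi$. The samples have the same actions on both inputs. We claim that $B$ is a depth-$j$ block on $\xi'$ too. This is clear for $j=c$. For $j<c$, the colours at the ends of $B$ show that it is a union of depth-$j$ blocks on $\xi'$. Each of these contains a sample, so they all have the same colour, and there is only one.

On either input, every depth-$(j-1)$ block in $B$ contains a sample. Successive samples in $B$ therefore lie in the same block or in adjacent blocks, and their colours tell which. Hence the sequence of payments is the same on $\xi$ and $\xi'$, and so is $r_j$.

Thus every cell sensitive for $r_j$ at $\xi$ is read by a sample, and there are at most $5Q|B|/\lambda$ such cells. This gives $\lambda_j\ge\lambda_{j-1}\max\{1,L_j/(5Q)\}$. For $j=c$, we use the input given in the hypothesis. ∎

We often apply the lemma to the parity of $L$ cells, of which at most $KQ$ are fixed. The corresponding factor is then
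$$\max\Big\{1,\frac{L-KQ}{5Q}\Big\}\ \ge\ \max\Big\{1,\frac{L}{(K+5)Q}\Big\}.\tag{1}$$

**Lemma 3.4 (Interruptions).**

1. *If stage $i$ is a $c$-stage, $n_{i-1}>Q$, and $n_i<\big((n_{i-1}-Q)/(5Q)\big)^c$, then its task is not completed on any input.*
2. *If $n_m>Q$, then on every input the task of some stage $1,\dots,m$ is completed.*

*Proof.* For the first claim, suppose that the task is completed on some input, and freeze its last round there. On the resulting cube, the phase occupies a constant interval within stage $i$, and $X_{i-1}$ has at least $n_{i-1}-Q$ sensitive cells. This contradicts Lemma 3.3.

For the second, suppose that no task is completed on some input. The agent then displays $X_m$ without reading some $x$-cell of stage $m$. Flipping that cell leaves the action unchanged and makes it illegal. ∎

## 4 Hierarchy of Sublinear Abilities

We now show that sublinear bounds give a dense hierarchy of abilities within single finite models.

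### 4.1 Rational Exponents

Fix a rational $\alpha\in(0,1)$, and let $d_0=1-\alpha$. As long as $\alpha/d_i$ is not an integer, put
$$c_{i+1}=\lceil\alpha/d_i\rceil,\qquad d_{i+1}=c_{i+1}d_i-\alpha .$$
This is the algorithm for Engel expansions. We have $0<d_{i+1}<d_i$, and all $d_i$ have a common denominator. So the process stops at some $d=d_e$, with $\alpha=kd$ for an integer $k\ge1$. By the *calibration stages* for $\alpha$ we mean stages $1,\dots,e$, where stage $i$ is a $c_i$-stage.

**Theorem 4.1.** *For every rational $\alpha\in(0,1]$ there is a model $M_\alpha$ such that $M_\alpha\models_{O(t^\alpha)}\mathrm G\,\mathsf{ok}$, but no winning strategy in $M_\alpha$ reads only $o(t^\alpha)$ observations in round $t$.*

*Proof.* For $\alpha=1$, take $m=0$ and apply Lemma 3.4(2). For $\alpha<1$, take the calibration stages followed by one $k$-stage, so that $m=e+1$.

With chunk size $q=\lceil n^\alpha\rceil$, induction shows that the agent either completes a task or has
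$$n_i=O(n^{c_id_{i-1}})=O(n^{\alpha+d_i})\qquad(1\le i\le e).$$
Then $n_{e+1}=O(n^{kd})=O(n^\alpha)$, and $X_{e+1}$ can be read in one round.

Conversely, suppose that a winning strategy reads $o(t^\alpha)$ observations. Choose $n_i=\lceil n^{\alpha+d_i}\rceil$ for $0\le i\le e$, and $n_{e+1}=\lceil n^\alpha\rceil$. The total length is $O(n)$, so we can take $Q=o(n^\alpha)$. Then $(n_{i-1}-Q)/(5Q)=\omega(n^{d_{i-1}})$ for $1\le i\le e+1$. For large $n$, Lemma 3.4(1) shows that no task is completed. Since $n_{e+1}>Q$, this contradicts Lemma 3.4(2). ∎

The model $M_{1/2}$ is the game from the introduction.

### 4.2 A Transcendental Exponent

Let $\tau$ be the substitution $1\mapsto12$, $2\mapsto1$. Its fixed point $f=1211212112112\cdots$ is the Fibonacci word. Let $\phi=0.1211212112112\ldots$ be the corresponding decimal number. A number whose expansion in an integer base is a Sturmian word is transcendental [12]. This applies to $\phi-1/9$, so $\phi$ is transcendental.

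**Theorem 4.2.** *There is a model $M$ with*
$$\mathrm{ex}(M)=\frac{20-9\phi}{30-9\phi}=0.654\ldots$$
*In particular, the exponent of a finite model can be transcendental.*

*Proof.* Let $m=2$. Stage 1 is a program stage, and stage 2 is a 2-stage.

The program starts with stage 1. Its first phase has operands $(X_0^2)$ and writes $R_1$ and $R_2$. We say that *head $i$ reads the digit* $j\in\{1,2\}$ when the agent performs a phase with operands $(R_i^{10},X_0^{2-j})$ that writes $R_i$. After the first phase comes a loop. In each iteration the agent chooses $j$, head 1 reads $j$, and head 2 reads the digits of $\tau(j)$. Between iterations, the agent may close by displaying $R_1$ and $R_2$.

For $\varepsilon\in(0,1)$, put $\beta=(2-\varepsilon)/(3-\varepsilon)$ and $U=n^{1-\beta}$. Then $n^\beta=U^{2-\varepsilon}$ and $n=U^{3-\varepsilon}$. The claimed exponent corresponds to $\varepsilon^*=9\phi/10=0.109\ldots$, and $\beta$ decreases as $\varepsilon$ increases.

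For a head that reads $j_1j_2\cdots$, define $y_0=\varepsilon$ and $y_h=10y_{h-1}+\varepsilon-j_h$. Writing $[j_1\cdots j_h]$ for the decimal value of a word, we have
$$y_h=\frac{10^{h+1}}9(\varepsilon-\varepsilon^*)+\big(10^h\phi-[j_1\cdots j_h]\big)-\frac\varepsilon9.\tag{2}$$
If the digits form a prefix of $f$, the middle term lies in $[1/9,2/9]$.

*Upper bound.* Let $\varepsilon<\varepsilon^*$ be rational, and take $q=\lceil n^\beta\rceil$. The agent lets head 1 read $f$, so head 2 reads $\tau(f)=f$. By (2), all $y_h$ are at most $2/9$, and they are negative from some constant index on. Also, $y_h\le0$ implies $y_{h+1}<0$.

By induction, the phase that writes $R_i$ after $h$ digits has length $O(U^{2-\varepsilon+\max\{0,y_h\}})$. After a constant number of iterations, both registers are parities of $O(q)$ cells, and the agent closes. If the opponent interrupts, then $n_1=O(qU^{2/9})$, and so $n_2=O(U^{4/9})=O(q)$ unless the agent completes stage 2. Hence time $O(t^\beta)$ suffices.

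*Lower bound.* Let $\varepsilon^*<\varepsilon<1/2$, and suppose that a winning strategy reads $O(t^\beta)$ observations. Choose $n_1=\lfloor U^{2-\varepsilon+0.97}\rfloor$ and $n_2=\lfloor U^{1.92}\rfloor$. Both are at most $n$, so we can take $Q=\Theta(U^{2-\varepsilon})$. For large $n$, Lemma 3.4 shows that the program is completed within stage 1.

Fix $K$ with $10^{K+1}(\varepsilon-\varepsilon^*)/9>1$. Freeze the closing round at some input. Then pin the phases in order, until $K$ iterations are finished or the closing round is reached. This fixes $O(Q)$ cells. By Lemma 3.3, inequality (1) and induction, the pinned phase that writes $R_i$ after $h$ digits has length $\Omega(U^{2-\varepsilon+y_h})$.

Extend the word read by head 1 in these iterations to an infinite word $w$. The substitution $\tau$ reverses the lexicographic order of infinite words, because $\tau(1\cdots)$ begins with $12$ and $\tau(2\cdots)$ begins with $11$. So $w\le f$ or $\tau(w)\le f$. For the corresponding head, (2) gives
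$$y_h>10^{h+1}(\varepsilon-\varepsilon^*)/9>0 .$$
If $K$ iterations were finished, then $y_h>1$, and the last phase of that head is longer than stage 1. Otherwise, its register has a sensitive cell at the closing round, whose action is constant. Both cases are impossible for large $n$. ∎

## 5 Model Checking for Sublinear Strategies

### 5.1 Problem Definition

For a fixed class $\mathcal C$, the input is a finite model $M$, and the question is whether $M\models_{\mathcal C}\mathrm G\,\mathsf{ok}$. For $\mathcal C=O(t^\alpha)$ with $\alpha\ge1$, this is decidable [10, Section 5.4].

**Theorem 5.1.** *Let $\alpha\in(0,1)$ be rational.*

1. *Deciding whether $M\models_{O(t^\alpha)}\mathrm G\,\mathsf{ok}$ is $\Sigma^0_2$-complete.*
2. *From a Turing machine $N$ one can compute a model $M$ with the following property. If $N$ does not halt on the empty input, then $M\models_{O(t^\alpha)}\mathrm G\,\mathsf{ok}$. If it halts, then for some $\gamma>0$, no winning strategy reads only $O(t^{\alpha+\gamma})$ observations.*

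By the second part, it is undecidable whether $\mathrm{ex}(M)\le\alpha$. Model checking is also undecidable for every class between $O(t^\alpha)$ and $t^{\alpha+o(1)}$, so logarithmic factors in the machine model do not matter for undecidability.

The rest of this section proves the theorem. We reduce from the following problem.

A *two-head graph* is a finite directed graph with a start vertex. Each edge is labelled by a head $i\in\{1,2\}$ and a bit, and some edges are *marked*. A path from the start vertex spells one binary word for each head. It is *consistent* if one of these words is a prefix of the other. The graph is *good* if it has an infinite consistent path with finitely many marked edges.

**Lemma 5.2.** *Goodness is $\Sigma^0_2$-hard. Moreover, from a Turing machine one can compute a graph without marked edges that is good iff the machine does not halt on the empty input.*

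*Proof.* Write configurations of a machine $N$ as words, coding letters by bit blocks of equal length. A finite transducer maps each non-halting configuration to its successor, and gets stuck on halting ones.

In our graph, head 1 first reads the initial configuration for an input $1^j$, followed by a separator. The number $j$ is chosen by going round a loop of marked edges, and no other edges are marked. Then the graph repeatedly simulates the transducer: head 2 reads a configuration and a separator, while head 1 reads the successor and a separator.

Consistency forces head 2 to read the configuration that head 1 read in the previous pass. So the graph is good iff $N$ diverges on some $1^j$, which is a $\Sigma^0_2$-complete property. For the second claim, omit the marked loop. ∎

### 5.2 The Reduction

Take $e,d,k$ from Section 4.1, and put $b=k+1$. Given a two-head graph $\Gamma$, the model $M_{\alpha,\Gamma}$ has $m=e+6$ and the following stages.

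- Stages $1,\dots,e$ are the calibration stages. We write $X$ for $X_e$.
- Stage $e+1$ is a $b$-stage.
- Stage $e+2$ is a program stage.
- Stages $e+3,\dots,e+6$ are $b$-stages.

The program starts already in the first round of stage $e+1$. During that stage it runs alongside the stage's own task, in a second component of the agent's action. If that task is completed, the program is dropped.

Three registers $Z_{\rm tick}$, $Z_{\rm sq}$ and $Z_{\rm toll}$ hold the parity of the bits $z_t$ over all *Tick*, *Square* and *Toll* phases so far, respectively. The program has four parts.

1. **Segments.** The agent performs one or more *segments*, each made of three phases:
   - *Wait*, which has no operands and writes $V$;
   - *Square*, with operands $(X^{k-1},V^2)$;
   - *Tick*, with operands $(X^k)$.

2. **Loading.** A phase $P$ with operands $(X^k,Z_{\rm tick})$ writes $R_1,R_2$. Then a phase $\bar P$ with operands $(X^k,Z_{\rm sq})$ writes $\bar R_1,\bar R_2$. The phase $P$ may start only in stage $e+2$.

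3. **Reading.** The agent follows a path in $\Gamma$ from the start vertex. On an edge for head $i$, that head reads two base-$b$ digits: $0,k$ if the bit of the edge is 0, and $k,0$ if it is 1. Reading a digit $j$ consists of two phases:
   - one with operands $(R_i^b,X^{k-j})$, which writes $R_i$;
   - one with operands $(\bar R_i^b,X^j)$, which writes $\bar R_i$.

   A marked edge ends with an additional phase *Toll*, with operands $(X^k)$.

4. **Closing.** At any vertex of $\Gamma$, the agent may choose a head $i$ and display $i$, $R_i\oplus\bar R_i$ and $Z_{\rm toll}$.

Here is the intuition. Put $U\approx n^d$, so that the budget is about $U^k$, and paying $X$ takes about $U$ chunks. Using $U^Y$ segments makes $P$ last about $U^{k+Y}$ rounds and $\bar P$ about $U^{k+1-Y}$ rounds. So the agent commits to a real number $Y\in[0,1]$.

Reading a digit $j$ replaces $Y$ by $bY-j$. If $j$ is not the next digit of $Y$, some phase lasts about $U^{k+1}$ rounds or more, and the opponent wins by interrupting it. Thus both heads read the same digits. A constant factor of spare budget gives the agent a small slack, which is multiplied by $b$ with every digit. After $O(\log\log n)$ digits, the slack allows it to close.

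### 5.3 Winning When the Graph Is Good

**Lemma 5.3.** *If $\Gamma$ is good, then $M_{\alpha,\Gamma}\models_{O(t^\alpha)}\mathrm G\,\mathsf{ok}$.*

*Proof.* Suppose that $\Gamma$ has an infinite consistent path with $\mu$ marked edges. Let $u$ be the least positive integer with $2^u\ge n^d$. Put $U=2^u$ and $q=CU^k=O(n^\alpha)$, for a constant $C\ge4$. As in Theorem 4.1, we have $n_e=O(n^{\alpha+d})$, with a constant independent of $C$. For $C$ large enough, $X$ can thus be paid in $U$ chunks, and the agent always pays it that way. So we may assume that stage $e+1$ has fewer than $U^{k+1}$ rounds.

*Choosing $Y$.* By exhaustive search, the agent finds the first consistent path with $T=\lceil\log_2u\rceil$ edges, of which at most $\mu$ are marked. This takes time $u^{O(1)}$. Take the longer of the two digit strings read along this path, and continue it by $(0k)^\omega$. Let $Y$ be the real number with these base-$b$ digits, and let $Y_h$ be the value of the tail after $h$ digits. No three consecutive digits are equal. Hence, for $\eta=b^{-3}$, all $Y_h$ lie in $[\eta,1-\eta]$.

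*Segments and loading.* Put $p=\lceil uY\rceil$ and $\bar p=u-p$. Each *Wait* lasts $2^{\bar p}U^k$ rounds, and $V$ is paid in $2^{\bar p}$ chunks. Then *Square* lasts $2^{2\bar p}U^{k-1}$ rounds, and *Tick* lasts $U^k$ rounds.

The agent starts a new segment iff it is still in stage $e+1$, so there are at most $2^p$ segments. Consequently, $Z_{\rm tick}$ is the parity of at most $2^pU^k$ cells, and $Z_{\rm sq}$ of at most $2^{p+2\bar p}U^{k-1}=2^{\bar p}U^k$ cells. The agent performs $P$ in $2^pU^k$ rounds and $\bar P$ in $2^{\bar p}U^k$ rounds.

*Reading.* The agent follows the chosen path. We show that after head $i$ has read $h$ digits, $R_i$ and $\bar R_i$ can be paid in $2^w$ and $2^{\bar w}$ chunks, for integers $w,\bar w\ge0$ with
$$w\le\max\{0,\ uY_h-b^h\},\qquad \bar w\le\max\{0,\ u(1-Y_h)-b^h\}.\tag{3}$$

For $h=0$, take $w=\max\{0,p-2\}$ and $\bar w=\max\{0,\bar p-2\}$, using $q\ge4U^k$. If the next digit is $j$, its first phase lasts $2^{bw}U^{k-j}\le2^{w'}U^k$ rounds, where $w'=\max\{0,bw-ju\}$. Its second phase lasts at most $2^{\bar w'}U^k$ rounds, where $\bar w'=\max\{0,b\bar w-(k-j)u\}$. Since
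$$Y_{h+1}=bY_h-j\qquad\text{and}\qquad 1-Y_{h+1}=b(1-Y_h)-(k-j),$$
the new values satisfy (3).

At the end of the path, some head has read at least $T$ digits. As $b^T\ge u$, that head has $w=\bar w=0$. Also, $Z_{\rm toll}$ is the parity of at most $\mu U^k$ cells. The agent can therefore close by reading $O(q)$ cells.

*Interruptions.* Every phase of the program lasts $O(U^{k+1-\eta})$ rounds, and $O(T+1)$ phases meet stage $e+2$. So, unless the agent completes the program, that stage lasts $O(U^{k+1-b^{-4}})$ rounds. Unless it completes one of the next four tasks, those stages last $O(U^{k+y})$ rounds, for
$$y=1-b^{-3},\quad 1-b^{-2},\quad 1-b^{-1},\quad 0 .$$
The final display again needs only $O(q)$ cells.

*Running time.* The schedule is computable in polylogarithmic time, since all segments have the same length. Chunks of $Z_{\rm tick}$ and $Z_{\rm sq}$ may consist of many intervals. However, each *Tick* or *Square* phase has length $\Omega(U^{2\eta})$, so the jumps between intervals cost $O(q)$ in total. The time per round is $O(t^\alpha)$. ∎

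### 5.4 Extracting a Path from a Strategy

**Lemma 5.4.** *There is a constant $\kappa$, depending only on $\alpha$, such that for every $K\ge1$ there is $\delta_K>0$ with the following property. Let $U=n^d$, and let $0<\delta\le\delta_K$ satisfy $U^\delta\ge2$. Suppose that a winning strategy in $M_{\alpha,\Gamma}$ reads at most $Q=U^{k+\delta}$ cells in each of the first $(e+8)n$ rounds of every play. Then $\Gamma$ has a consistent path with $K$ edges, of which at most $U^{\kappa\delta}$ are marked.*

*Proof.* Constants in $O(\cdot)$ depend only on $\alpha$ and $K$, and we take $\delta_K$ sufficiently small. Since $U^\delta\ge2$, every constant factor is $U^{O(\delta)}$. Define the *level* of a length $L$ by
$$\mathrm{lev}(L)=\max\{0,\log_UL-k\}.$$
By (1), an operand with $L-O(Q)$ sensitive cells contributes a factor of at least $U^{\mathrm{lev}(L)-O(\delta)}$ in Lemma 3.3.

**Step 1: the stage lengths.** Let $n_0=n$ and $n_{e+2}=\lfloor U^{k+\theta}\rfloor$, where $\theta=1-b^{-5}$. For each $c$-stage $i$, let $n_i$ be the largest integer below $((n_{i-1}-Q)/(5Q))^c$. A $c$-stage thus turns level $y$ into level $cy-k-O(\delta)$. Up to a loss of $O(\delta)$, the levels are:

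- $d_i/d$ for stages $i\le e$;
- $1$ for stage $e+1$;
- $1-b^{-5},\ 1-b^{-4},\ \dots,\ 1-b^{-1}$ for stages $e+2,\dots,e+6$.

No stage is longer than $n$, and $n_{e+6}>Q$. By Lemma 3.4, the program is completed within stage $e+2$ on every input. Put $W=n_e=U^{k+1-O(\delta)}$. The constant in this last estimate depends only on $\alpha$.

At the all-zero input, freeze the first and last rounds of $P$ and of $\bar P$, and the closing round. Call the resulting cube $D$; it has at most $5Q$ fixed cells. The phases $P$ and $\bar P$ occur once in any run of the program, so they occupy constant intervals on $D$. The segments then fill a constant interval $S$. It contains stage $e+1$, so $|S|\ge U^{k+1-O(\delta)}$.

Let $D_0\subseteq D$ be obtained by also fixing all $z$-cells to 0. We use the following observation twice.

> (∗) Take an input of $D_0$, and a round $t$ of a *Tick* phase on that input. If $z_t$ is not fixed in $D$, then it is sensitive for the final value of $Z_{\rm tick}$ at this input, in the cube $D$. The same holds for *Square* and *Toll*, with their registers.

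Indeed, flipping $z_t$ does not affect the actions up to and including round $t$. So round $t$ still belongs to a *Tick* phase. Since $z_t$ is now the only nonzero $z$-cell, the register changes from 0 to 1, whatever the agent does later.

**Step 2: the agent commits to a number.** We claim that
$$\mathrm{lev}(|P|)+\mathrm{lev}(|\bar P|)\ \ge\ 1-O(\delta).\tag{4}$$

Let $J=\lfloor W/(16Q)\rfloor=U^{1-O(\delta)}$. Starting from $D_0$, pin the phases of the segments in order, until $S$ is exhausted or $J$ segments are pinned. Let $s$ be the number of pinned segments. At most $(3J+5)Q\le W/2$ of the $x$-cells become fixed, so $X$ keeps at least $W/2$ sensitive cells. By Lemma 3.3, every pinned *Tick* has length at least $U^{k-O(\delta)}$.

Just after a *Square* is pinned, the preceding *Wait* contains at most $7Q$ fixed $x$-cells. These come from $D$ and from the last two pins, since all other pins concern earlier rounds. If that *Wait* has length $L$, then Lemma 3.3 and (1) show that the *Square* has length at least
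$$U^{k-1-O(\delta)}\,(L/U^k)^2 .$$

Choose an input $\xi$ in the final cube. Let $L_{\rm tick}$ and $L_{\rm sq}$ be the total lengths of all *Tick* and all *Square* phases on $\xi$. Then $L_{\rm tick}\ge sU^{k-O(\delta)}$. If $s=J$, or if one of the two totals is at least $|S|/3$, then one of them has level at least $1-O(\delta)$.

Otherwise, the $s$ pinned segments exhaust $S$, and their *Wait* phases have total length at least $|S|/3$. By the Cauchy–Schwarz inequality, $L_{\rm sq}\ge U^{k+1-O(\delta)}/s$. So in every case
$$\mathrm{lev}(L_{\rm tick})+\mathrm{lev}(L_{\rm sq})\ge1-O(\delta).$$

Now return to the cube $D$. By (∗), $Z_{\rm tick}$ has at least $L_{\rm tick}-5Q$ sensitive cells at $\xi$. It is the last operand of $P$, so Lemma 3.3 applies and gives $\mathrm{lev}(|P|)\ge\mathrm{lev}(L_{\rm tick})-O(\delta)$. In the same way, $\mathrm{lev}(|\bar P|)\ge\mathrm{lev}(L_{\rm sq})-O(\delta)$. This proves (4).

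**Step 3: both heads read the same digits.** Start again from $D_0$. Pin the phases after $\bar P$ in order, until $K$ edges are finished or the closing round is reached. At most $(5K+5)Q$ of the $x$-cells are then fixed. The names of the pinned phases determine a path in $\Gamma$.

Let $y_i(h)$ and $\bar y_i(h)$ be the levels of the phases that last wrote $R_i$ and $\bar R_i$ when head $i$ has read $h$ digits. If its next digit is $j$, Lemma 3.3 gives
$$y_i(h+1)\ge b\,y_i(h)-j-O(\delta),\qquad \bar y_i(h+1)\ge b\,\bar y_i(h)-(k-j)-O(\delta).$$

Let $v_i(h)$ be the integer whose base-$b$ digits are the first $h$ digits of head $i$. Replacing each digit $j$ by $k-j$ gives the integer $b^h-1-v_i(h)$. We iterate the two inequalities and use (4). For any heads $i,i'$ that have both read at least $h$ digits, we obtain
$$y_i(h)+\bar y_{i'}(h)\ \ge\ 1+v_{i'}(h)-v_i(h)-O(\delta).\tag{5}$$

All these phases lie within stage $e+2$, so the left side is at most $2\theta<2$. For small $\delta$, this gives $v_{i'}(h)-v_i(h)<1$. By symmetry and integrality, $v_1(h)=v_2(h)$. The path is therefore consistent.

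**Step 4: the agent cannot close early.** Suppose that the closing round is reached before $K$ edges are finished, and that it names head $i$. By (5) with $i'=i$, one of the two disjoint phases that last wrote $R_i$ and $\bar R_i$ has level at least $1/2-O(\delta)$. It thus contains an $x$-cell that is not fixed. Flipping this cell changes $R_i\oplus\bar R_i$ but not the closing action, a contradiction. So the path has $K$ edges.

**Step 5: few edges are marked.** The closing action is constant on $D$ and displays $Z_{\rm toll}$. By (∗), on any input of $D_0$, all $z$-cells of *Toll* phases must be fixed in $D$. Hence these phases have total length at most $5Q$.

In the cube of Step 3, $X$ has at least $W/2$ sensitive cells. So each pinned *Toll* has length at least $(W/(10Q))^k$. The number of marked edges on the path is at most $5Q\,(10Q/W)^k$. This is at most $U^{\kappa\delta}$, for a constant $\kappa$ that depends only on $\alpha$. ∎

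### 5.5 Completing the Proof

*Proof of Theorem 5.1.* The statement $M\models_{O(t^\alpha)}\mathrm G\,\mathsf{ok}$ says that there exist a machine and a constant $C$ with two properties. On every input, the machine obeys the time bound $Ct^\alpha$ and returns an action, which is available if the input is a history. And every finite play consistent with the machine satisfies $\mathsf{ok}$. This is a $\Sigma^0_2$ statement.

For hardness, by Lemmas 5.2 and 5.3, it remains to show that an $O(t^\alpha)$-time winning strategy in $M_{\alpha,\Gamma}$ makes $\Gamma$ good. Such a strategy reads at most $gU^k$ cells in each of the first $(e+8)n$ rounds, for a constant $g\ge2$. Put $\delta=\log_Ug$, which tends to 0 as $n$ grows. For every $K$, Lemma 5.4 gives a consistent path with $K$ edges, at most $g^\kappa$ of them marked. The bound $g^\kappa$ does not depend on $K$, so $\Gamma$ is good by König's lemma.

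For the second part, take the graph without marked edges from Lemma 5.2. If $N$ does not halt, apply Lemma 5.3. If it halts, König's lemma gives a $K$ such that no consistent path has $K$ edges. Put $\delta=\delta_K$ and $\gamma=d\delta/2$. A winning strategy reading $O(t^{\alpha+\gamma})$ observations would satisfy the hypothesis of Lemma 5.4 for large $n$, which is impossible. ∎

**Remark 5.5.** The results need imperfect information, and they do not extend to reachability objectives. With perfect information, a winnable safety game has a memoryless winning strategy. For a reachability objective in a finite model, König's lemma bounds the number of rounds a winning strategy needs, and afterwards any available action will do. In both cases, polylogarithmic time suffices whenever the agent can win.

## 6 Conclusions

For one agent in one finite model, computational ability is trivial above linear time and rich below it. With random access to the history and a safety objective, every rational exponent in $(0,1]$ occurs, and so does a transcendental one. For each rational exponent in $(0,1)$, model checking is $\Sigma^0_2$-complete. The linear bound in the decidability theorem of [10] therefore cannot be lowered to any smaller positive rational power.

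Three questions remain open. First, our reduction needs a positive exponent, so it does not settle model checking for logarithmic or polylogarithmic time. Secondly, the product lemma relies on the agent being unable to leave notes for itself, and we do not know whether model checking is decidable when the history records the agent's actions. Finally, we have no characterization of the real numbers that are exponents of finite models.

## References

[1] S. Aaronson, D. Grier, and L. Schaeffer. A quantum query complexity trichotomy for regular languages. *FOCS*, 2019. arXiv:1812.04219.

[2] A. Amarilli, S. F. Labbe, and C. Paperman. Conditional membership in regular languages. arXiv:2610.16610, 2026.

[3] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. *LICS*, 2001.

[4] A. Balliu, S. Brandt, Y.-J. Chang, D. Olivetti, M. Rabie, and J. Suomela. The distributed complexity of locally checkable problems on paths is decidable. *PODC*, 2019. arXiv:1811.01672.

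[5] D. A. M. Barrington, N. Immerman, and H. Straubing. On uniformity within NC¹. *Journal of Computer and System Sciences* 41, 1990.

[6] D. Berwanger and M. van den Bogaard. Consensus game acceptors and iterated transductions. arXiv:1501.07131.

[7] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science* 288, 2002.

[8] K. Chatterjee, L. Doyen, T. A. Henzinger, and J.-F. Raskin. Algorithms for omega-regular games with imperfect information. *Logical Methods in Computer Science* 3(3), 2007.

[9] T. Colcombet, L. Daviaud, and F. Zuleger. Size-change abstraction and max-plus automata. *MFCS*, LNCS 8634, 2014.

[10] C. Dima and W. Jamroga. Computationally feasible strategies. *AAMAS*, 2023. arXiv:2310.17234.

[11] C. Dima and F. L. Ţiplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225, 2011.

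[12] S. Ferenczi and C. Mauduit. Transcendence of numbers with a low complexity expansion. *Journal of Number Theory* 67, 1997.

[13] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64, 1990.

[14] S. Peng. New complexity classes in locally checkable labeling for local computation algorithms. arXiv:2607.09626, 2026.

[15] A. L. Rosenberg. On multi-head finite automata. *IBM Journal of Research and Development* 10, 1966.
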